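\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NNF}[3]{\mathrm{NNF}_{#1}^{#2\rightarrow #3}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Exact Neural Network Indicators of Touching and Overlapping Fractals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An affine Iterated Function System (IFS) turns a polyhedron $C_0$ into sets $C_k$ made of exponentially many copies of $C_0$. Dym, Sober and Daubechies showed that when the copies are nested and pairwise disjoint, $C_k$ is exactly the set on which some ReLU network with $\OO(k)$ parameters is nonnegative. We give a construction for every invertible affine IFS and every polyhedron. Its size is $k$ times a polynomial in the number of distinct preimages that a point can have in a fixed bounded set. In the earlier theorem this number is one. As consequences, we obtain exact networks of constant width and depth $\OO(k)$ for all self-similar systems with the open set condition, for several families with overlaps, and for all planar affine systems with a polygonal open set, where exponentially many copies may meet at a point. The last result meets an obstruction in $\RR^3$: there we exhibit one system with a convex polyhedral open set whose iterates encode an NP-complete problem.
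\end{abstract}

\bigskip

A deep ReLU network can have exponentially many more linear regions than parameters \cite{telgarsky}. Fractals are a natural source of functions that use this capacity. Dym, Sober and Daubechies \cite{DSD} considered the iterates $C_k$ of a polyhedron $C_0$ under an IFS of invertible affine maps. They proved that if the images of $C_0$ lie in $C_0$ and are pairwise disjoint, then the sign of a network of constant width and depth $\OO(k)$ decides membership in $C_k$ at every point. Malach and Shalev-Shwartz \cite{MSS} gave a related construction under the same separation assumption, with a margin at the boundary of $C_k$.

Disjointness excludes the Sierpinski triangle, the Koch curve, and every other IFS with at least two maps and a connected attractor. For systems whose copies touch, \cite{DSD} obtains approximations of the indicator function, but no exact representation. Later exact results concern refinement operators. They begin with the binary univariate case \cite{refinable}, and the most general one we know is due to Gantumur and Bolorkhuu \cite{GB}. It gives, for example, a function that is positive precisely on the open triangles of the $k$th Sierpinski iterate, and zero both on their boundaries and outside them. These constructions rely on a lattice that contains the translations and is preserved by the dilation.

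In this paper we assume neither disjointness nor a lattice. When copies meet, a point has several backward orbits, and the natural algorithm follows all those that stay near the fractal. Bounding the number of copies near a point is a classical idea in fractal geometry \cite{BG,LN,zerner}, and self-similar sets are known to be computable in polynomial time under an effective open set condition \cite{KKT}. The difficulty is that this algorithm discards orbits and merges duplicates. Both operations are discontinuous, whereas a network is continuous and must be correct at every input. Our main contribution is a small ReLU network that performs this pruning without losing a valid orbit or creating a false one.

We also show that some hypothesis is needed, by encoding hypergraph colouring in the iterates of one fixed IFS. Computation has been encoded in affine IFS before, to prove undecidability when the IFS is the input \cite{dube,JK}. Encodings by digits also underlie hardness results for the verification of narrow networks \cite{BCCW}.

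\section{Problem setup and main results}

We use the terminology of \cite{DSD} and add one quantity, the preimage number.

\subsection{Neural network notation}

A \emph{neural network function} (NNF) is an alternating composition of affine maps and the coordinatewise map $\relu(t)=\max(t,0)$. Its depth is the number of ReLU layers, and its width is the largest dimension of a layer. We write $\NNF{W,L}{n_1}{n_2}$ for the NNFs from $\RR^{n_1}$ to $\RR^{n_2}$ of width at most $W$ and depth at most $L$. They have $\OO(W^2L)$ parameters, which we call weights, and they are continuous and piecewise linear (CPwL) with finitely many pieces.

As in \cite{DSD}, inputs range over a fixed, arbitrarily large compact set $\K$. We take $\K$ to be a cube with integer vertices that contains the fractals under discussion. The symbols $\|\cdot\|$ and $\dist$ refer to the maximum norm. A \emph{polyhedron} is a nonempty finite union of compact convex polytopes, of any dimensions.

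\begin{Definition}[CPwL indicator]
A CPwL function $\varphi$ is a \emph{CPwL indicator} of a compact set $C$ if $\varphi\geq0$ on $C$ and $\varphi<0$ on $\K\setminus C$.
\end{Definition}

\subsection{Iterated Function Systems}

Throughout, an IFS is a family $\F=\{f_1,\ldots,f_J\}$ of \emph{invertible affine} maps of $\RR^d$ that are contractions for a common norm. For a word $w=j_1\cdots j_n$ we put $|w|=n$ and $f_w=f_{j_1}\circ\cdots\circ f_{j_n}$. The Hutchinson operator is $H(A)=\bigcup_jf_jA$, and the iterates of $C_0$ are
\[
C_k=H^kC_0=\bigcup_{|w|=k}f_wC_0 .
\]

\begin{Definition}[Separation conditions]
A nonempty bounded set $A$ is \emph{nice} if the sets $f_jA$ are pairwise disjoint subsets of $A$. An IFS is \emph{totally disconnected} if some compact set is nice, and \emph{just touching} if some open set is nice. An IFS of Euclidean similarities is \emph{weakly separated} if the identity is an isolated point of $\{f_u^{-1}\circ f_v: u,v\text{ words}\}$.
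\end{Definition}

Being just touching is the usual open set condition. Weak separation \cite{LN,zerner} allows overlaps.

An \emph{envelope} is a polyhedron $B$ that contains $C_n$ for all $n\geq0$. A large cube is always an envelope, and so is $C_0$ itself if $HC_0\subseteq C_0$.

\begin{Definition}[Preimage number]
Given an envelope $B$, let
\[
N_k=\max_{0\leq n\leq k}\ \max_{x\in\RR^d}\ \#\Big(\{f_w^{-1}(x):|w|=n\}\cap B\Big).
\]
\end{Definition}

This counts distinct points. The number of words leading to them may be far larger.

\subsubsection{Examples}\label{sub:examples}

\textbf{Nice polyhedra.} If $C_0$ is nice and $B=C_0$, then the sets $f_wB$ with $|w|=n$ are disjoint, so $N_k=1$. This is the setting of the main theorem of \cite{DSD}.

\textbf{The fan.} Let $\Delta=\{(u,v):0<v<u<1\}$, and let
\begin{equation}\label{eq:fan}
A_j(u,v)=\frac12\Big(u,\ \frac{v+(j-1)u}{J}\Big),\qquad j=1,\ldots,J.
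\end{equation}
On $A_j\Delta$ the slope $v/u$ lies strictly between $(j-1)/J$ and $j/J$, so $\Delta$ is a nice open set. For $C_0=B=\overline\Delta$, all $J^k$ triangles of $C_k$ contain the origin. The origin nevertheless has a single preimage, and we shall see that $N_k$ is bounded.

\subsection{Main results}

Our main theorem has no separation hypothesis.

\begin{Theorem}\label{thm:main}
Let $\F$ be an IFS on $\RR^d$, let $C_0$ be a polyhedron, and let $B$ be an envelope. There are constants $W_0,L_0$ such that, for every $k\geq1$, the set $C_k$ has a CPwL indicator $\varphi_k\in\NNF{W,L}{d}{1}$ with
\[
W\leq W_0\,N_k^{2d(d+2)},\qquad L\leq L_0\,k\,N_k\log_2(2N_k).
\]
In particular, if $N_k$ is bounded, then the width is constant and the depth is $\OO(k)$.

The function $\varphi_k$ vanishes on $C_k$ and satisfies $\varphi_k\leq-\dist(\cdot,C_k)$. If $\F$, $C_0$ and $B$ are rational, its weights are rational numbers with $\OO(k)$ bits.
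\end{Theorem}

The case $N_k=1$ contains Theorem~1 of \cite{DSD}, although our constants are much larger. Linear depth is optimal at constant width, by the standard count \cite{telgarsky,MSS}: an indicator of the $k$th Cantor iterate has at least $2^k$ linear pieces, while a function in $\NNF{W,L}{1}{1}$ has at most $(W+1)^L$.

For the familiar classes of fractals the construction gives more. The network is recurrent, and the initial polyhedron is still arbitrary.

\begin{Theorem}\label{thm:classes}
Let $C_0\subset\RR^d$ be any polyhedron, and let $\F$ satisfy one of the following conditions.
\begin{enumerate}
\item[(a)] $\F$ is totally disconnected.
\item[(b)] $f_j(x)=Q^{-1}(x+b_j)$ for an integer matrix $Q$ and vectors $b_j\in\ZZ^d$.
\item[(c)] $\F$ consists of similarities and is just touching.
\item[(d)] $\F$ consists of similarities, is weakly separated, and $f_u=f_v$ implies $|u|=|v|$. (The last condition is automatic when the contraction ratios are equal.)
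\end{enumerate}
Then there are constants $W_0,L_0$ such that each $C_k$, $k\geq 1$, has a CPwL indicator in $\NNF{W_0,L_0k}{d}{1}$. It consists of an affine input map, $\OO(k)$ repetitions of one network, and an output network. The latter two networks do not depend on $k$.
\end{Theorem}

Case (b) is the lattice setting of \cite{GB}. Case (c) allows arbitrary real ratios and rotations, and the nice open set need not be polyhedral. It covers the Sierpinski triangle and carpet, as well as the usual polygonal approximations of the Koch curve, for which $C_0$ is a segment. For the weakly separated systems not covered by (d) we show that $N_k=\OO(k)$, so Theorem~\ref{thm:main} gives networks of polynomial size.

For affine maps that are not similarities, touching copies can accumulate at a point, as in the fan. In the plane this does no harm. Under the hypotheses for which Theorem~2 of \cite{DSD} gives an approximation, we can identify the open set, its boundary and its exterior exactly.

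\begin{Theorem}\label{thm:plane}
Let $d\leq2$. Suppose that $\F$ has a nice open set $U_0$ that is a finite union of open convex polytopes, and put $U_k=H^kU_0$. There are constants $W_0,L_0$ such that, for every $k\geq1$, some $\varphi_k\in\NNF{W_0,L_0k}{d}{1}$ is positive on $U_k$, zero on $\partial U_k$, and negative on $\K\setminus\overline{U_k}$.
\end{Theorem}

Our last result explains the restriction on $d$. A $3$-uniform hypergraph is \emph{$2$-colourable} if some set of vertices meets every edge in one or two points. Deciding this is NP-complete \cite{lovasz}. We describe a hypergraph on $n$ vertices by the vector $\chi\in\{0,1\}^{\binom n3}$ that records which triples are edges.

\begin{Theorem}\label{thm:hard}
There is an IFS of eight maps on $\RR^3$, with a nice open convex polytope $U_0$, for which the sets $C_k=H^k\overline{U_0}$ have the following property. For each $n=2^{2^s}$ with $s\geq1$, and for $k=n^8$, there is a rational affine map $\xi$, computable in time polynomial in $n$, such that $\xi(\chi)\in\overline{U_0}$ for every hypergraph $\chi$ and
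\[
\xi(\chi)\in C_k\ \text{ if $\chi$ is $2$-colourable},\qquad
\dist(\xi(\chi),C_k)>16^{-k-1}\ \text{ otherwise}.
\]
On $\RR^4$ there is such an IFS with rational coefficients.

For either system, CPwL indicators with $k^{\OO(1)}$ weights would give ReLU networks of polynomial size for an NP-complete problem. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no such indicators have weights of magnitude at most $2^{k^{\OO(1)}}$ and satisfy $\varphi_k\leq-\dist(\cdot,C_k)$ outside $C_k$.
\end{Theorem}

The lower bound is conditional, and its last sentence restricts the weights. For rational data in the setting of Theorem~\ref{thm:plane}, the indicators of $\overline{U_k}$ given by Theorem~\ref{thm:main} meet these restrictions with $\OO(k)$ weights. For irrational data we claim no bound on the magnitude of the weights in Theorems~\ref{thm:main} and~\ref{thm:plane}.

Section~\ref{sec:prelim} collects elementary facts, and Section~\ref{sec:proof} contains the construction and the proof of Theorem~\ref{thm:main}. Theorems~\ref{thm:classes} and~\ref{thm:plane} are deduced in Appendix~\ref{app:proofs}. Theorem~\ref{thm:hard} is proved in Appendix~\ref{app:hard}.

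\section{Theoretical preliminaries}\label{sec:prelim}

\subsection{Basic actions, min and max}\label{sub:basic}

Composing NNFs adds their depths, and running them in parallel adds their widths. A value is carried through a layer by $t=\relu(t)-\relu(-t)$. Since $\min(s,t)=s-\relu(s-t)$, the minimum or maximum of $n\geq2$ numbers is an NNF of width $\OO(n)$ and depth $\OO(\log n)$. These identities hold for all real inputs.

If $P$ is a convex polytope, the epigraph of $\dist(\cdot,P)$ is a projection of a set defined by finitely many linear inequalities. Hence $\dist(\cdot,P)$ is a maximum of finitely many affine functions. Taking a minimum shows that the distance to any polyhedron is an NNF, with rational weights if the polyhedron is rational.

\subsection{Two comparison lemmas}

The first lemma is a standard error bound, of the type introduced by Hoffman \cite{hoffman}.

\begin{Lemma}\label{lem:compare}
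Let $\alpha,\beta\geq0$ be CPwL functions on a polyhedron, and suppose that $\alpha$ vanishes wherever $\beta$ does. Then $\alpha\leq\kappa\beta$ for all sufficiently large $\kappa$.
\end{Lemma}
\begin{proof}
Write the polyhedron as a finite union of convex polytopes on which both functions are affine. It suffices to check the inequality at their vertices. There it holds as soon as $\kappa\geq\alpha(v)/\beta(v)$ for each vertex $v$ with $\beta(v)>0$.
\end{proof}

The second lemma says that, at any point, finitely many affine functions take nonzero values on at most $d+1$ different scales.

\begin{Lemma}\label{lem:scales}
Let $\Lambda$ be a finite set of affine functions on $\RR^d$. There is $\Gamma\geq1$ such that no $x\in\RR^d$ and $\ell_1,\ldots,\ell_{d+2}\in\Lambda$ satisfy
\[
\ell_{d+2}(x)\neq0\qquad\text{and}\qquad|\ell_i(x)|>\Gamma|\ell_{i+1}(x)|\quad(1\leq i\leq d+1).
\]
\end{Lemma}
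\begin{proof}
There are finitely many ways to write a member of $\Lambda$ as a combination of linearly independent members of $\Lambda$. Let $\Gamma\geq1$ bound the sum of the absolute values of the coefficients in all of them. Suppose that $x$ and the $\ell_i$ exist. Affine functions form a space of dimension $d+1$, so there is a largest $i$ for which $\ell_i,\ldots,\ell_{d+2}$ are dependent. Since $\ell_{d+2}\neq0$, we have $i\leq d+1$. Thus $\ell_i$ is a combination of the independent functions $\ell_{i+1},\ldots,\ell_{d+2}$. This gives $|\ell_i(x)|\leq\Gamma|\ell_{i+1}(x)|$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Like \cite{DSD}, we run the IFS backwards and record violations of membership along the way. Where their network carries one point, ours carries a list. The proof has four steps.
\begin{enumerate}
\item Each backward orbit receives a position and a nonnegative penalty, which is zero exactly when the orbit is valid. We specify what it means for a short list to represent this exponentially long one (Section~\ref{sub:lists}).
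\item We show that, in each coordinate, the positions of small penalty form few clusters on every scale, and that there are few scales (Section~\ref{sub:regular}).
\item From this we construct a short list of CPwL candidates that includes every valid position exactly (Section~\ref{sub:search}).
\item We assign penalties to the candidates so that false ones are harmless. This gives a block that can be repeated without lengthening the list (Section~\ref{sub:block}).
\end{enumerate}

We work in a slightly more general setting, which also serves for Theorem~\ref{thm:classes}. A \emph{branching system} on $\RR^m$ consists of affine maps $g_1,\ldots,g_I$ (the moves), polyhedra $G_1,\ldots,G_I$ (their guards), and a target polyhedron $G$. Fix $R\geq1$ with $g_j(G_j)\subseteq[-R,R]^m$ for all $j$. Given an affine input map $\iota:\RR^d\to\RR^m$ and a point $x$, define positions $z_w$ and penalties $p_w$, for words $w$ in the moves, by
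\[
z_\emptyset=\iota(x),\quad p_\emptyset=0,\qquad
z_{wj}=g_j(z_w),\quad p_{wj}=p_w+\dist(z_w,G_j).
\]
As functions of $x$, the positions are affine and the penalties are CPwL. Put
\[
S_t^\varepsilon(x)=\{z_w:|w|=t,\ p_w\leq\varepsilon\},\qquad
\Psi_T(x)=\min_{|w|=T}\big(p_w+\dist(z_w,G)\big).
\]
Thus $\Psi_T(x)=0$ if and only if some sequence of $T$ moves respects all guards and ends in $G$.

\begin{Proposition}\label{prop:branch}
Fix a branching system, integers $N,\rho\geq1$ and a number $\kappa\geq8R$, and put $M=(3N)^{m\rho}$. There are NNFs $\Phi$ and $\Omega$, of width $\OO(M^2)$ and depth $\OO(\rho N\log M)$, with the following property. For any $\iota$ and $T$, let $\psi_T(x)$ be the value of $\Omega\circ\Phi^T$ on $M$ copies of $(\iota(x),0)$. Then $\psi_T\geq\Psi_T$. The two functions have the same zeros in $\K$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\#S_t^0(x)\leq N$ for all $x\in\K$ and $1\leq t\leq T$; $\rho=d+2$; and $\kappa$ exceeds a threshold that may depend on $\iota$ and $T$.
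\item[(ii)] $\#S_t^{1/4}(x)\leq N$ for all $x\in\K$ and $1\leq t\leq T$; $\rho=N$; and $\kappa=8R$.
\end{enumerate}
The implied constants depend only on the branching system.
\end{Proposition}

\subsection{Lists and their expansion}\label{sub:lists}

A \emph{list} is a finite family of pairs $(y_i,q_i)\in\RR^m\times[0,\infty)$. Fix $x$ and $t$. We call the list
\begin{itemize}
\item \emph{sound} at time $t$ if for every $i$ there is a word $w$ of length $t$ with
\begin{equation}\label{eq:sound}
\|y_i-z_w\|+p_w\leq q_i;
\end{equation}
\item \emph{complete} at time $t$ if it contains $(z,0)$ for every $z\in S_t^0(x)$.
\end{itemize}
A sound list may contain points that lie on no orbit, but their penalties account for the error.

Let $\lambda$ be an integer such that every $g_j$ is $(\lambda-1)$-Lipschitz. The \emph{expansion} of a list consists of the pairs
\begin{equation}\label{eq:expand}
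\big(g_j(y_i),\ \lambda q_i+\dist(y_i,G_j)\big)\qquad\text{for all } i \text{ and } j.
\end{equation}

\begin{Lemma}\label{lem:expand}
If a list is sound at time $t$, its expansion is sound at time $t+1$. The same holds for completeness.
\end{Lemma}
\begin{proof}
If $w$ satisfies \eqref{eq:sound}, then
\[
\|g_j(y_i)-z_{wj}\|+p_{wj}\leq\lambda\|y_i-z_w\|+p_w+\dist(y_i,G_j)\leq\lambda q_i+\dist(y_i,G_j).
\]
Every point of $S_{t+1}^0(x)$ has the form $g_j(z)$ with $z\in S_t^0(x)\cap G_j$, and \eqref{eq:expand} turns $(z,0)$ into $(g_j(z),0)$.
\end{proof}

\subsection{Clusters and scales}\label{sub:regular}

In this subsection and the next, we fix one of the $m$ coordinates and let $z_w$ and $y_i$ stand for that coordinate. Inequality \eqref{eq:sound} remains true with this convention. All words have a fixed length $t$, where $1\leq t\leq T$. A number $z^*$ is \emph{live} if $z^*=z_w$ for some $w$ with $p_w=0$. Live numbers belong to $[-R,R]$.

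\begin{Lemma}\label{lem:regular}
In both cases of Proposition~\ref{prop:branch}, the following statements hold for every $x\in\K$.
\begin{enumerate}
\item[(R1)] For $0<r\leq1/4$, there are no $N+1$ words with $\kappa p_w\leq r$ whose positions $z_w$ are pairwise more than $r$ apart.
\item[(R2)] For live $z^*$, there are no words $w_1,\ldots,w_\rho$ of penalty at most $1/4$ such that the numbers $\delta_i=|z_{w_i}-z^*|$ are positive and satisfy $\delta_{i+1}\leq4\delta_i/\kappa$ for $i<\rho$.
\end{enumerate}
If the system and $\iota$ are fixed and rational, an integer $\kappa\leq2^{\OO(T)}$ suffices in case (i).
\end{Lemma}
\begin{proof}
In case (ii), a violation of (R1) gives $N+1$ distinct points of $S_t^{1/4}(x)$. So does a violation of (R2), because then $\delta_1>\cdots>\delta_N>0$.

Consider case (i). For a set $X$ of $N+1$ words, let
\[
\alpha=\min_{w\neq w'\in X}|z_w-z_{w'}|,\qquad\beta=\max_{w\in X}p_w.
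\]
These are CPwL functions of $x\in\K$. Since $\#S_t^0(x)\leq N$, the function $\alpha$ vanishes wherever $\beta$ does. By Lemma~\ref{lem:compare}, $\alpha\leq\kappa\beta$ for large $\kappa$, which gives (R1). For (R2), apply Lemma~\ref{lem:scales} to the affine functions $z_w-z_{w'}$ and take $\kappa>4\Gamma$. There are finitely many times, coordinates and sets $X$, so one $\kappa$ serves for all of them.

For rational data, the affine pieces of all these functions have coefficients with a common denominator and numerators bounded by $2^{\OO(T)}$. In Lemma~\ref{lem:compare}, subdivide $\K$ by the hyperplanes on which two such pieces agree. Each vertex $v$ solves a $d\times d$ linear system whose entries have $\OO(T)$ bits. By Cramer's rule, $\beta(v)$ is either zero or at least $2^{-\OO(T)}$, while $\alpha(v)\leq2^{\OO(T)}$. The coefficients in the proof of Lemma~\ref{lem:scales} solve systems of size at most $d+1$, so likewise $\Gamma\leq2^{\OO(T)}$.
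\end{proof}

The choice of $\kappa$ involves only the true orbits. It does not depend on the lists that the network produces.

\subsection{Construction of the candidates}\label{sub:search}

Given a list, put $\gamma(s)=\max(s,-\kappa s)$ and define two nonnegative functions on $\RR$:
\[
D(a)=\min_i\big(|y_i-a|+q_i\big),\qquad
E(a)=\min_i\big(\gamma(y_i-a)+\kappa^2q_i\big).
\]
We use them as step lengths that cannot pass a live number, an idea borrowed from sphere tracing in computer graphics \cite{hart}.

A \emph{window} is a pair of real numbers, written $[a,b]$. One \emph{round} replaces a window by $3N$ windows, in two stages.
\begin{description}
\item[March.] Put $r=(b-a)/\kappa$, $a_0=a$ and $a_{s+1}=a_s+E(a_s)+r$. Form the windows $[a_s-r,a_s]$ for $s=1,\ldots,3N$.
\item[Trim.] Replace each of these windows $[a',b']$ by $[a'+D(a'),\,b'-D(b')]$.
\end{description}
The formulas are applied even when $b<a$, so no case distinction is made. Starting from $[-R,R]$, perform $\rho$ rounds, each on all current windows. The \emph{candidates} are the left endpoints of the resulting $(3N)^\rho$ windows.

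\begin{Lemma}\label{lem:search}
Suppose that the list is sound and complete at time $t$, and that (R1) and (R2) hold. Then every live number is a candidate.
\end{Lemma}
\begin{proof}
Let $z^*$ be live. Completeness gives
\begin{equation}\label{eq:upper}
D(a)\leq|z^*-a|\ \text{ for all }a,\qquad E(a)\leq z^*-a\ \text{ for }a\leq z^*.
\end{equation}
Since $\gamma$ is $\kappa$-Lipschitz and $\kappa\geq1$, soundness gives
\begin{equation}\label{eq:lower}
D(a)\geq\min_w\big(|z_w-a|+p_w\big),\qquad
E(a)\geq\min_w\big(\gamma(z_w-a)+\kappa^2p_w\big).
\end{equation}
Consider one round applied to a window with $a\leq z^*\leq b$ and $b-a\leq2R$. Then $0\leq r\leq1/4$.

\emph{Marching finds $z^*$.} We claim that $a_s\geq z^*$ for some $1\leq s\leq3N$. Suppose not. Then $r>0$, and \eqref{eq:upper} gives $E(a_s)\leq b-a=\kappa r$ for $0\leq s\leq3N$. By \eqref{eq:lower} there are words $w_s$ with
\[
\gamma(z_{w_s}-a_s)+\kappa^2p_{w_s}\leq E(a_s)\leq\kappa r .
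\]
Consequently
\[
\kappa p_{w_s}\leq r,\qquad a_s-r\leq z_{w_s}\leq a_s+E(a_s)=a_{s+1}-r .
\]
It follows that $z_{w_{s+3}}-z_{w_s}\geq a_{s+3}-a_{s+1}\geq2r$. The words $w_0,w_3,\ldots,w_{3N}$ therefore violate (R1), which proves the claim.

Take the first $s\geq1$ with $a_s\geq z^*$. Then $a_{s-1}\leq z^*$, so $a_s-r=a_{s-1}+E(a_{s-1})\leq z^*$ by \eqref{eq:upper}. Thus $z^*$ lies in the window $[a',b']=[a_s-r,a_s]$.

\emph{Trimming passes to the next scale.} Let
\[
\delta=\max\big\{|z_w-z^*|:\ p_w\leq1/4,\ |z_w-z^*|\leq2r\big\}.
\]
The set is nonempty because $z^*$ is live. If a word satisfies $|z_w-z^*|\leq\delta$, then $|z_w-a'|\geq z^*-a'-\delta$. Any other word has $|z_w-z^*|>2r$ or $p_w>1/4$, and hence $|z_w-a'|+p_w>r\geq z^*-a'$. Together with \eqref{eq:upper} and \eqref{eq:lower}, this shows that
\[
z^*-\delta\leq a'+D(a')\leq z^*.
\]
In the same way, $z^*\leq b'-D(b')\leq z^*+\delta$. The trimmed window is thus a subinterval of $[a',b']$ that contains $z^*$. Its length is at most $2\delta$, and $\delta\leq2(b-a)/\kappa$.

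\emph{The scales run out.} Follow such a window through all $\rho$ rounds. We obtain numbers $\delta_1,\ldots,\delta_\rho$ with $\delta_{i+1}\leq4\delta_i/\kappa$, each of the form $|z_w-z^*|$ with $p_w\leq1/4$. If $\delta_\rho$ were positive, all of them would be, contrary to (R2). Hence $\delta_\rho=0$, and the last window is $[z^*,z^*]$.
\end{proof}

\subsection{Construction of $\Phi$ as NNF}\label{sub:block}

We return to vectors and prove Proposition~\ref{prop:branch}. The block $\Phi$ receives a list of length $M$ and performs three operations.
\begin{enumerate}
\item It expands the list by \eqref{eq:expand}, obtaining a list $(y_i,q_i)$ of length $IM$.
\item It computes $(3N)^\rho$ candidates in each coordinate, and forms the $M$ vectors $y'$ of their Cartesian product.
\item It returns the $M$ pairs $(y',q')$, where $q'=\min_i\big(\|y'-y_i\|+q_i\big)$.
\end{enumerate}

Suppose that the input is sound at time $t-1$. The expanded list is sound at time $t$ by Lemma~\ref{lem:expand}. If $i$ attains the minimum defining $q'$, and $w$ satisfies \eqref{eq:sound} for this $i$, then
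\[
\|y'-z_w\|+p_w\leq\|y'-y_i\|+q_i=q'.
\]
So the output is sound, whatever the candidates are.

Suppose also that the input is complete, that $x\in\K$ and $t\leq T$, and that case (i) or (ii) holds. By Lemmas~\ref{lem:expand}, \ref{lem:regular} and~\ref{lem:search}, each $z\in S_t^0(x)$ is one of the vectors $y'$. Its new penalty is zero, because $(z,0)$ occurs in the expanded list. So the output is complete.

The list of $M$ copies of $(\iota(x),0)$ is sound and complete at time $0$. Define the output network by
\[
\Omega\big((y_i,q_i)_{i\leq M}\big)=\min_i\big(q_i+\dist(y_i,G)\big).
\]
Soundness at time $T$ gives $\psi_T\geq\Psi_T$. Completeness gives $\psi_T(x)=0$ whenever $x\in\K$ and $\Psi_T(x)=0$.

It remains to count. By Section~\ref{sub:basic}, the expansion has width $\OO(M)$ and constant depth. One evaluation of $D$, $E$, $q'$ or $\Omega$ has width $\OO(M)$ and depth $\OO(\log M)$. At most $\OO(M)$ evaluations run in parallel, while the list and the windows are carried alongside. A round takes $3N+1$ successive evaluations, and one more follows the last round. The width is therefore $\OO(M^2)$ and the depth is $\OO(\rho N\log M)$. This proves Proposition~\ref{prop:branch}. \qed

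\subsection{Construction of $C_k$ through NNF}\label{sub:finish}

To prove Theorem~\ref{thm:main}, take $m=d$, $T=k$, and
\begin{equation}\label{eq:system}
\iota(x)=x,\qquad g_j=f_j^{-1},\qquad G_j=f_jB,\qquad G=C_0 .
\end{equation}
Then $z_w=f_w^{-1}(x)$, and $p_w=0$ if and only if $z_u\in B$ for every nonempty prefix $u$ of $w$. Hence $\#S_t^0(x)\leq N_k$ for $1\leq t\leq k$, and case (i) of Proposition~\ref{prop:branch} applies with $N=N_k$.

If $x\in f_wC_0$ with $|w|=k$, then $z_u\in C_{k-|u|}\subseteq B$ for each prefix $u$ of $w$. Thus $\Psi_k(x)=0$, and so $\psi_k(x)=0$. Next, all the maps $f_w$ are nonexpansive for a common norm, so they have a common integer Lipschitz bound $c$ in the maximum norm. For every $x$,
\[
c\,\psi_k(x)\geq c\min_{|w|=k}\dist\big(f_w^{-1}(x),C_0\big)\geq\dist(x,C_k).
\]
Therefore $\varphi_k=-c\,\psi_k$ is the required indicator. The bounds on width and depth follow from $M=(3N_k)^{d(d+2)}$.

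Every elementary operation in the construction has a bounded number of arguments. Its coefficients are fixed constants or one of $\pm\kappa^{-1},\pm\kappa,\pm\kappa^2$. For rational data, the bound on the bit length thus follows from the last assertion of Lemma~\ref{lem:regular}. \qed

\section{Future work}

We have not tried to make the widths small, and the exponent $2d(d+2)$ can probably be reduced. Three further questions remain. Can the weights in Theorem~\ref{thm:plane} be chosen independently of $k$? Does depth $\OO(k)$ suffice at constant width for every weakly separated system? Finally, the three-dimensional system of Theorem~\ref{thm:hard} has one irrational coefficient. Is there such a system on $\RR^3$ with rational coefficients?

\appendix

\section{Additional proofs}\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:classes}, cases (a) and (b).}
Use the system \eqref{eq:system} with any envelope. For $t\geq1$, the sets $S_t^{1/4}(x)$ lie in the fixed bounded set
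\[
B'=\bigcup_jg_j\big(G_j+[-\tfrac14,\tfrac14]^d\big).
\]
By case (ii) of Proposition~\ref{prop:branch}, it is enough to bound the number of points $f_w^{-1}(x)\in B'$ with $|w|=t$, uniformly in $x$ and $t$.

In case (b) these points lie in $Q^tx+\ZZ^d$, which gives the bound.

In case (a), let $K$ be a nice compact set. A sufficiently small closed neighbourhood $K'$ of $K$, taken in the contracted norm, is also nice. Choose $n_0$ such that $f_vB'\subseteq K'$ whenever $|v|=n_0$. If $x\in f_wB'\cap f_{w'}B'$ with $|w|=|w'|=t\geq n_0$, then niceness of $K'$ forces $w$ and $w'$ to share their first $t-n_0$ letters. So there are at most $J^{n_0}$ such points, for every $t$. \qed

\medskip
For similarities we need a standard counting fact (see \cite{BG,zerner}), whose proof is short.

\begin{Lemma}\label{lem:count}
Let $\F$ consist of similarities.
\begin{enumerate}
\item If $\F$ is just touching, then it is weakly separated, and $f_u=f_v$ implies $u=v$.
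\item Let $\F$ be weakly separated, let $B'$ be bounded, and let $b\geq1$. The number of distinct maps $f_u$ with ratio in $[\sigma/b,\sigma b]$ and $f_u^{-1}(x)\in B'$ is bounded uniformly in $x\in\RR^d$ and $\sigma>0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $U$ be a nice open set. If $f_u^{-1}\circ f_v$ is close enough to the identity, then $f_uU$ meets $f_vU$, so one of the words is a prefix of the other. Since the ratio of $f_u^{-1}\circ f_v$ is close to $1$, the words are equal. This proves the first part.

For the second, the maps $\tilde f_u=\sigma^{-1}(f_u-x)$ have ratios in $[1/b,b]$ and vanish somewhere in $B'$. They therefore lie in a fixed compact set of similarities. The map $\tilde f_u^{-1}\circ\tilde f_v=f_u^{-1}\circ f_v$ either equals the identity or lies outside a fixed neighbourhood of it. Hence the distinct $\tilde f_u$ are uniformly separated, and their number is bounded.
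\end{proof}

The ratios of words of length at most $k$ lie in $\OO(k)$ dyadic intervals. Thus $N_k=\OO(k)$ for every weakly separated IFS, as stated after Theorem~\ref{thm:classes}.

\paragraph{Proof of Theorem~\ref{thm:classes}, cases (c) and (d).}
By Lemma~\ref{lem:count}, (c) is a special case of (d). Copies of the same generation may have very different sizes, so we let orbits wait in order to keep them at a common scale.

Let $\omega<1$ be the largest ratio, and write the ratio of $f_j$ as $\omega^{c_j}$, with $c_j\geq1$. Put $c=\max_jc_j$, and let $c_u$ be the sum of the $c_j$ over the letters of $u$. Fix an envelope $B$ and a point $z_0\in C_0$. We define a branching system with states $(z,s,\tau)\in\RR^{d+2}$, input $\iota(x)=(x,0,2^{-k})$ and target $G=C_0\times[0,c]\times\{1\}$. Its moves are
\[
\begin{array}{lll}
\text{move}&\text{guard}&\text{image of }(z,s,\tau)\\ \hline
\text{descend by }j&f_jB\times[0,1]\times[0,\tfrac12]&(f_j^{-1}(z),\ s+c_j-1,\ 2\tau)\\
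\text{wait}&B\times[1,c]\times[0,1]&(z,\ s-1,\ \tau)\\
\text{stop}&G&o=(z_0,0,1).
\end{array}
\]
Only $\iota$ depends on $k$. After $t$ moves without a stop, the state is
\begin{equation}\label{eq:state}
\big(f_u^{-1}(x),\ c_u-t,\ 2^{|u|-k}\big),
\end{equation}
where $u$ is the word of descents made so far.

Let $T=\lceil ck\rceil$. We claim that $\Psi_T(x)=0$ if and only if $x\in C_k$. Consider a run of penalty zero that ends in $G$. Its state just before the first stop, or at the end if it never stops, has the form \eqref{eq:state} and lies in $G$. So $|u|=k$ and $x\in f_uC_0$.

Conversely, let $x\in f_uC_0$ with $|u|=k$. Descend by the next letter of $u$ when $s\leq1$, and wait when $s>1$. The variable $s$ stays in $[0,c]$, and all guards are respected because $B$ is an envelope. After the last descent the state is in $G$, and the time is $c_u-s\leq T$. Since $o\in G$, stops fill the remaining time. This proves the claim.

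It remains to bound $\#S_t^{1/4}(x)$ for $t\geq1$. The point $o$ has distance at least $1/2$ from all guards other than $G$. Hence a run of penalty at most $1/4$ stays at $o$ once it has stopped. All other points of $S_t^{1/4}(x)$ have the form \eqref{eq:state}. They lie in a fixed bounded set, because the guards are bounded. Thus $f_u^{-1}(x)$ is bounded, and the ratio $\omega^{c_u}$ is within a fixed factor of $\omega^t$. By Lemma~\ref{lem:count}, the number of such maps $f_u$ is bounded independently of $x$, $t$ and $k$. By (d), the map $f_u$ determines the state \eqref{eq:state}. Case (ii) of Proposition~\ref{prop:branch} now shows that $-\psi_T$ is the required indicator. \qed

\paragraph{Proof of Theorem~\ref{thm:plane}.}
Let $B=\overline{U_0}$, and let $\nu$ be the total number of vertices of the polytopes that make up $U_0$. Since $d\leq2$, every $z\in B$ other than these vertices is the centre of an open half-ball contained in $U_0$. If such a point equals $f_w^{-1}(x)$, then $f_wU_0$ contains an open half-ball centred at $x$. The sets $f_wU_0$ with $|w|=n$ are pairwise disjoint, and three half-balls with a common centre cannot be. Hence
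\[
N_k\leq\nu+2 .
\]

Both $\overline{U_0}$ and $\partial U_0$ are polyhedra with envelope $B$, and $H^k\overline{U_0}=\overline{U_k}$. For distinct words of length $k$, the open set $f_wU_0$ is disjoint from $f_{w'}\overline{U_0}$, so also $H^k(\partial U_0)=\partial U_k$. Theorem~\ref{thm:main}, with signs reversed, gives nonnegative NNFs $\alpha$ and $\beta$ of constant width and depth $\OO(k)$ whose zero sets in $\K$ are $\partial U_k$ and $\overline{U_k}$, respectively.

On the polyhedron $\K\setminus U_k$, the function $\alpha$ vanishes wherever $\beta$ does. By Lemma~\ref{lem:compare}, $\alpha\leq\mu\beta$ there for some $\mu$. The function $\varphi_k=\alpha-(\mu+1)\beta$ equals $\alpha>0$ on $U_k$, vanishes on $\partial U_k$, and is at most $-\beta<0$ on $\K\setminus\overline{U_k}$. \qed

\section{Hard examples and lifting}\label{app:hard}

To prove Theorem~\ref{thm:hard}, we construct overlapping systems on $\RR$ and $\RR^2$, and then lift them to just touching systems.

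\paragraph{A digit game.}
Let $\mathcal D$ consist of the pair $(8,1)$ and the seven pairs $(a,0)$ with $a\in\{0,1,2,3,5,6,8\}$. Given $x\in\RR$ and $\theta_1,\ldots,\theta_k\in[0,1]$, a \emph{play} is a sequence $(a_t,\epsilon_t)\in\mathcal D$ such that the recursion
\[
z_0=x,\qquad z_t=16z_{t-1}-a_t-\epsilon_t\theta_t
\]
satisfies $z_t\in[0,1]$ for $1\leq t\leq k$.

Assign distinct times in $\{1,\ldots,k\}$ to the vertices and triples: $s_i$ to the vertex $i\leq n$, and $t_e$ to the triple $e$. We call $(\theta_t)$ a \emph{wiring} if there are sets $Z_i$ of integers greater than $s_i$ such that
\[
16^{-s_i}\theta_{s_i}=\sum_{u\in Z_i}16^{-u}
\]
and the following conditions hold.
\begin{enumerate}
\item[(W1)] No integer lies in more than three of the $Z_i$, and the integers $s_1,\ldots,s_n,k+1$ lie in none.
\item[(W2)] $t_e\in Z_i$ if and only if $i\in e$.
\end{enumerate}
Encode a hypergraph by $x(\chi)=\sum_{u\geq1}x_u16^{-u}$, where $x_u=8$ at the times $s_i$, $x_u=7$ at the times $t_e$ of its edges, and $x_u=3$ elsewhere. This is affine in $\chi$:
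\[
x(\chi)=\frac15+5\sum_i16^{-s_i}+4\sum_e\chi_e16^{-t_e}.
\]

\begin{Lemma}\label{lem:game}
Let $(\theta_t)$ be a wiring. If $\chi$ is $2$-colourable, there is a play for $x(\chi)$ and $(\theta_t)$. Conversely, $\chi$ is $2$-colourable if there is a play for some $x'$ and $(\theta'_t)$ with
\begin{equation}\label{eq:perturb}
|x'-x(\chi)|+\sum_{t=1}^k16^{-t}|\theta'_t-\theta_t|\leq2\cdot16^{-k-1}.
\end{equation}
\end{Lemma}
\begin{proof}
For a set $V$ of vertices, let $h_u(V)=\#\{i\in V:u\in Z_i\}\leq3$. The \emph{canonical} sequence of $V$ has $a_t=x_t-h_t(V)$, and has $\epsilon_t=1$ exactly at the times $s_i$ with $i\in V$. Note that $h_t(V)$ depends only on $V_t=\{i\in V:s_i<t\}$. Suppose that the first $t-1$ moves are canonical. Unrolling the recursion for $x'$ and $(\theta'_t)$, and using \eqref{eq:perturb}, gives
\begin{equation}\label{eq:digits}
16z_{t-1}=\sum_{u\geq t}\big(x_u-h_u(V_t)\big)16^{t-u}+\eta_t,\qquad|\eta_t|\leq2\cdot16^{t-k-1},
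\end{equation}
where $\eta_t=0$ for unperturbed data. All the digits $x_u-h_u(V_t)$ lie in $\{0,\ldots,8\}$.

Let $V$ meet every edge in one or two points. By (W1) and (W2), its canonical sequence has $a_t=8$ at vertex times, $a_t\in\{5,6\}$ at edge times, and $a_t\in\{0,1,2,3\}$ elsewhere. So its moves belong to $\mathcal D$. By \eqref{eq:digits}, all $z_t$ lie in $[0,8/15]$, and we have a play.

Conversely, take a play for $x'$ and $(\theta'_t)$, and let $V=\{i:\epsilon_{s_i}=1\}$. We show by induction on $t\leq k$ that it is the canonical sequence of $V$. In \eqref{eq:digits} the digit at $u=k+1$ is $3$, so the terms with $u>t$ sum to a number between $3\cdot16^{t-k-1}$ and $8/15$. It follows that
\[
x_t-h_t(V)<16z_{t-1}<x_t-h_t(V)+1 .
\]
If $\epsilon_t=0$, then $z_t\in[0,1]$ forces $a_t=x_t-h_t(V)$. If $\epsilon_t=1$, then $16z_{t-1}\geq8$, so $x_t=8$ and $h_t(V)=0$. In that case $t$ is a vertex time, and the move is again canonical. This completes the induction.

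For an edge $e$ we now have $a_{t_e}=7-|e\cap V|$. The digits $7$ and $4$ are not available, so $|e\cap V|\in\{1,2\}$.
\end{proof}

\paragraph{A system on the line.}
For each $n\in\{4,16,256,\ldots\}$, put $k=n^8$ and $s_i=in^4$, and let $t_e=3\ell n^5$ when $e$ is the $\ell$th triple in lexicographic order. Define
\[
Y_n=\{t_e-s_j: e\text{ a triple},\ j\in e\}\subseteq[2n^5,n^8/2],\qquad
Y=\bigcup_nY_n,\qquad\theta=\sum_{u\in Y}16^{-u}.
\]
The single number $\theta$ serves for all $n$. The eight maps
\[
f_{a,\epsilon}(z)=\frac{z+a+\epsilon\theta}{16},\qquad(a,\epsilon)\in\mathcal D,
\]
send $[0,1]$ into itself. A point lies in $H^k[0,1]$ if and only if it admits a play with $\theta_t=\theta$ for all $t$.

Fix $n$. We check that this constant sequence is a wiring, with $Z_i=s_i+Y$. Write $Y=Y^-\cup Y_n\cup Y^+$, where $Y^-$ collects the earlier sets and $Y^+$ the later ones.
\begin{itemize}
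\item We have $Y^-\subseteq[1,n^4/2]$. The sets $s_i+Y^-$ are therefore pairwise disjoint, contain no multiple of $n^4$, and lie below $2n^5$.
\item The sets $s_i+Y_n$ lie in $(2n^5,k]$. Their elements have the form $u=t_e+s_i-s_j$ with $j\in e$, so $|u-t_e|<n^5$. Thus $u$ determines $e$ and leaves at most three possibilities for $i$. Moreover, $u$ is the time of a triple exactly when $i=j$.
\item The set $Y^+$ consists of multiples of $n^8$ that are at least $2n^{10}$. The sets $s_i+Y^+$ are therefore pairwise disjoint and lie above $k+1$.
\end{itemize}
This proves (W1) and (W2). By Lemma~\ref{lem:game}, the point $x(\chi)$ lies in $H^k[0,1]$ if $\chi$ is $2$-colourable, and has distance greater than $16^{-k-1}$ from it otherwise.

\paragraph{A rational system in the plane.}
Here the wiring is supplied by a second coordinate. The maps
\[
f_{a,\epsilon}(z,y)=\Big(\frac{z+a+\epsilon y}{16},\ \frac y4\Big),\qquad(a,\epsilon)\in\mathcal D,
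\]
send $[0,1]^2$ into itself. A point $(x,y)$ lies in $H^k[0,1]^2$ if and only if $0\leq y\leq4^{-k}$ and $x$ admits a play with $\theta_t=4^ty$. Take $k=n^8$, $s_i=2i$, and $t_e=k/2+2\ell n$ for the $\ell$th triple. Put
\[
y=\sum_e\sum_{j\in e}16^{-(t_e-j)}.
\]
The integers $t_e-j$ are distinct and exceed $k/2$, so $y\leq4^{-k}$. Since $16^{-s_i}\theta_{s_i}=16^{-i}y$, we may take
\[
Z_i=\{t_e+i-j:e\text{ a triple},\ j\in e\}\subseteq(k/2,k].
\]
Each element is at distance less than $n$ from its $t_e$, and (W1) and (W2) follow as in the second item above. Moving $(x(\chi),y)$ by at most $16^{-k-1}$ gives data satisfying \eqref{eq:perturb}, because $\sum_{t\geq1}4^{-t}<1$. Hence the same dichotomy holds for the point $(x(\chi),y)$ and the set $H^k[0,1]^2$.

\paragraph{Lifting.}
In \cite{DSD}, an extra coordinate is used to separate the copies, and the original iterate is recovered as a projection. Lifting by the fan instead makes it a slice as well.

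Let $f_1,\ldots,f_8$ be either of the two systems above, acting on $\RR^{d'}$ with $d'=1$ or $2$, and let $C'_k$ be the $k$th iterate of $[0,1]^{d'}$. With $A_j$ as in \eqref{eq:fan} for $J=8$, put
\[
\hat f_j(x,u,v)=\big(f_j(x),A_j(u,v)\big),\qquad U_0=(0,1)^{d'}\times\Delta .
\]
The open convex polytope $U_0$ is nice, since the triangles $A_j\Delta$ are disjoint. Every $A_j$ fixes the origin, so the iterates $C_k$ of $\overline{U_0}$ satisfy
\[
C'_k\times\{(0,0)\}\subseteq C_k\subseteq C'_k\times\RR^2 .
\]
The maps $\xi(\chi)=(x(\chi),0,0)$ and $\xi(\chi)=(x(\chi),y,0,0)$ thus have the properties stated in Theorem~\ref{thm:hard}.

\paragraph{Consequences for networks.}
Adding isolated vertices brings the number of vertices to the form $2^{2^s}$ at no more than quadratic cost. If $\varphi_k$ is a CPwL indicator of $C_k$, then the network $\varphi_k\circ\xi$ is nonnegative exactly on the $2$-colourable hypergraphs. Its size is polynomial in $n$ whenever the size of $\varphi_k$ is polynomial in $k$.

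Suppose in addition that the weights have magnitude at most $2^{k^{\OO(1)}}$, and that $\varphi_k\leq-\dist(\cdot,C_k)$ outside $C_k$. The output on every other hypergraph is then below $-16^{-k-1}$. Since $\relu$ is $1$-Lipschitz and the depth is polynomial, changing each weight by at most $\varepsilon\leq1$ changes the output on $\K$ by at most $2^{k^{\OO(1)}}\varepsilon$. We may therefore round the weights to dyadic rationals with polynomially many bits, while changing the output by less than $16^{-k-1}/4$. A Boolean circuit of polynomial size evaluates the rounded network exactly at $\xi(\chi)$ and compares the result with $-16^{-k-1}/2$. It decides $2$-colourability, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. This completes the proof of Theorem~\ref{thm:hard}. \qed

\end{document}
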